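# The Value of Far-Sighted Observations in Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores safely with local features has two resources: labelled samples received before it starts, and a sensor that shows the unlabelled features of nearby states. We ask how much of the first can be replaced by the second. For a linear safety function with $d$-dimensional Gaussian features and noise variance $\sigma^2$, we prove three results. 1) Whatever the sensor range, $(2+o(1))\sigma^2 d\log d/\Delta^2$ prior samples are necessary and sufficient to explore the whole safe space without a violation, where the margin $\Delta$ is set by the percolation threshold of the state graph. 2) The range enters at the next order: seeing far saves $\Theta(d\log\log d)$ samples. 3) We determine this second-order term for far-sighted agents on the square and hexagonal grids, and for every range on regular trees.

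## 1 Introduction

Safe exploration requires an agent to learn an environment without ever entering an unsafe state. Wachi, Wei and Sui [1] formulated this problem for robots with sensors. In their model, the safety of a state is a generalized linear function of its feature vector. The agent measures safety only where it stands, but it sees the features of all states within range. Their algorithm, SPO-LF, is initialized with labelled samples, and their grid-world experiment shows that a wider field of view speeds up convergence.

This model offers two ways to make a robot safer: collect more labels before deployment, or fit a better sensor. We ask for the exchange rate. *How many labelled samples is the sensor range worth?*

One might expect that it is worth none. If moves can be undone, an agent that sees only its neighbors can still walk to every state that it can certify, so far sight seems only to save time. However, when labels are scarce, every new step carries a small risk, and a far-sighted agent can tell which risks lead somewhere. We quantify this effect in a high-dimensional version of the grid world of [1].

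### Related Work

**Prior data for safe exploration.** Most methods expand a set of states certified by confidence bounds [1, 2, 3, 4]. The analysis in [1] uses an eigenvalue condition of order $d^2$ from [5]. That condition pays for the curvature of the link function and is empty for the identity link. In our model, a confidence ellipsoid [6] needs order $d^2$ samples to certify an infinite region. Pointwise intervals and a union bound suggest order $d\log d$, but we know of no converse, sharp constant, or dependence on the range. Existing lower bounds for safe learning [7, 8, 9] concern regret. The closest in spirit is Saligrama's [9], which measures the information available before an action that may be unsafe.

**Navigation and percolation.** Karaman and Frazzoli [10] used percolation to find phase transitions for flight among obstacles that are recognized without error. Our geometric problem is related to greedy lattice animals [11] and to search in randomly weighted trees [12, 13]. We rely on Kesten's near-critical theory [14, 15]. The idea that near-critical connections are carried by a sparse set of pivotal sites comes from that theory and from Garban, Pete and Schramm [16]. Our Lemma 1 is the stability lemma of [16, 17], reproved here to cover site percolation on the square grid.

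### Our Contributions

We identify a sharp threshold for the amount of prior data, including a second-order term that depends on the sensor range. The upper bound is attained by an algorithm that takes a risk only when its sensor shows that the step may connect large regions. The lower bound holds for every adaptive agent, even one whose own measurements are noiseless. Its main step shows that an agent cannot use easy states to learn much about the few risky states it must cross.

## 2 Problem Formulation

The states are the vertices of an infinite graph $G$ of fixed degree $D$, and the agent may stay or move to a neighbor. The graph is the square grid, the hexagonal grid, or a regular tree with $D\ge3$. Cells of the hexagonal grid have six neighbors, so its graph is the triangular lattice. Let $p_c$ be the site percolation threshold of $G$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

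**Assumption 1.** The agent starts in a ball $S_0$ around a vertex $o$, with $d^{1/4}\le|S_0|\le d^{1/2}$. Its states are known to be safe and carry no information. Every other state has an independent feature $\phi_s\sim N(0,I_d)$ and is safe if
$$g(s):=\phi_s^\top\theta^*\ge h,$$
where $\theta^*\sim N(0,I_d/d)$ is unknown and independent of the features.

**Assumption 2.** The threshold $h$ is fixed, and $\Delta:=\Phi^{-1}(1-p_c)-h>0$.

Assumption 2 says that the density of safe states exceeds $p_c$.

**Observations.** Before starting, the agent receives $m$ independent samples $(\phi,\phi^\top\theta^*+\sigma\xi)$ with $\phi\sim N(0,I_d)$, $\xi\sim N(0,1)$ and fixed $\sigma>0$. At each step it observes $g$ at its current state, with fresh $N(0,\sigma^2)$ noise. It also sees all features within graph distance $R\in\{1,2,\dots,\infty\}$, where $R$ may depend on $d$.

**Goal.** Since moves are reversible, the true safe space of [1] is the component $Z$ of $S_0$ among the safe states. An agent *succeeds* if it never enters an unsafe state and eventually visits every state of $Z$. Fix $\delta\in(0,1)$. Let $m^*(R)$ be the least $m$ for which some agent of range $R$ succeeds with probability at least $1-\delta$.

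All limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$ do not depend on $d$, $R$ or the agent.

## 3 Preliminary: Near-Critical Percolation

We use the scales
$$\lambda=1/\log d,\qquad \kappa=\log\log d,\qquad w=\kappa^2\lambda,\qquad p_-=p_c-w,\qquad p_+=p_c+\lambda .$$
Give each state an independent uniform *level* $u_s\in[0,1]$, and call it *$p$-open* if $u_s\le p$. A state is *easy* if $u_s\le p_-$ and *marginal* if $p_-<u_s\le p_+$. With $\mathcal C$ the open cluster of $o$, put
$$\chi=\mathbb E_{p_c-\lambda}|\mathcal C|,\qquad \zeta=\mathbb P_{p_c+\lambda}(|\mathcal C|=\infty).$$

We draw both grids on $\mathbb Z^2$, adding one diagonal to each face in the hexagonal case, and use sup-norm boxes and annuli. Let $L(p)$ be Kesten's correlation length and $L=L(p_c-\lambda)$. Let $\pi(n)$ be the probability at $p_c$ of an open path from $o$ to distance $n$. Let $\mathcal A(j,n)$ be the event that two distinct open clusters of the annulus $\{j\le|s|\le n\}$ cross it, and let $\alpha(j,n)$ be its probability at $p_c$.

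The following facts hold on both grids (see [14], and [15] including its Section 8.1).

- **(F1)** Near $p_c$, $|p-p_c|^{-c}\le L(p)\le|p-p_c|^{-C}$. Also $\zeta\asymp\pi(L)\le L^{-c}$, and $\mathbb E_{p_c-\lambda}|\mathcal C|^j\asymp L^{2j}\zeta^{j+1}$ for each fixed integer $j\ge1$.
- **(F2)** For $i<j<n$, $\alpha(i,n)\asymp\alpha(i,j)\alpha(j,n)$ and $\alpha(i,n)\ge c(i/n)^{2-c}$. Also $|p-p_c|L(p)^2\alpha(1,L(p))\asymp1$.
- **(F3)** For $n\le L(p)$, a $p$-open path from $o$ to distance $n$ has probability $\asymp\pi(n)\asymp\pi(2n)$. A $p$-open circuit between radii $n/2$ and $n$ has probability at least $c$.
- **(F4)** For $p>p_c$, a $2n\times n$ rectangle has a lengthwise $p$-open crossing with probability at least $1-Ce^{-cn/L(p)}$.

In particular $\chi/\zeta\asymp L^2\zeta$. Also $\chi\ge c/\lambda$, since $\alpha(1,L)\le C\pi(L)^2$ by the BK inequality. On all our graphs we have:

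- **(F5)** For $p\ge p_c+\lambda/2$, w.h.p. $S_0$ is adjacent to an infinite $p$-open cluster of $G\setminus S_0$.

On the grids, apply (F4) to a chain of rectangles of doubling size starting inside $S_0$. On a tree, each of at least $d^{1/4}$ independent subtrees percolates with probability at least $c\lambda$.

Let $\mathcal A^\pm(j,n)$ be the event that $\mathcal A(j,n)$ holds for some configuration consisting of all easy states and a subset of the marginal states.

**Lemma 1.** *On either grid, let $\ell$ be the largest power of two below $L/\kappa^{C_0}$, for a large constant $C_0$. Then $w\ell^2\alpha(1,\ell)\to0$, $\ell=o(L(p_\pm))$, and $\mathbb P(\mathcal A^\pm(1,\ell))\le C\alpha(1,\ell)$.*

Our bounds are expressed through a *yield*, the number of states gained per risky step. We use a lower and an upper estimate.

| Case | $Y_{\rm lo}$ | $Y_{\rm hi}$ |
|---|---|---|
| (i) grid, $R=1$ | $1/\lambda$ | $\chi$ |
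| (ii) grid, $R\ge L$ | $\chi/\zeta$ | $\chi/\zeta$ |
| (iii) tree, any $R$ | $\min(R,1/\lambda)/\lambda$ | $\min(R,1/\lambda)/\lambda$ |

All entries lie between $c/\lambda$ and $\lambda^{-C}$. The sample size corresponding to a yield $Y$ is
$$M(Y)=\frac{2\sigma^2d}{\Delta^2}\,\log\frac{d}{Y(\log d)^{3/2}} .$$

## 4 Gated Safe Exploration Algorithm

Our algorithm, gated safe exploration (GSE), is outlined below. Proofs of the lemmas are in Appendices B and C.

> **Algorithm 1 (GSE).** Compute the posterior mean $\hat\theta$ from the prior samples, and use it to assign levels.
>
> 1. Explore from $S_0$ through easy states and *gates* until $k_1=\lceil wd\rceil$ states outside $S_0$ have been visited.
> 2. Refine $\hat\theta$ on these states. Explore from $S_0$ through *admitted* states until $d$ of them have been visited.
> 3. Learn $\theta^*$ on these $d$ states, and from then on enter only certified states.

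Exploration is breadth-first, and the agent travels through states already visited. It halts if a stage runs out of states.

### 4.1 Scores and Risks

It suffices to analyze sample sizes of the form
$$m=M(Y)+t\,\frac{2\sigma^2}{\Delta^2}\,d\kappa+O(1),\qquad Y\in\{Y_{\rm lo},Y_{\rm hi}\},\quad t\text{ fixed}.\tag{1}$$
Given the prior samples, $\epsilon:=\theta^*-\hat\theta$ has a Gaussian law $N(0,\Sigma)$. Put
$$v=\hat\theta/\|\hat\theta\|,\qquad z_s=\phi_s^\top v,\qquad x_s=\phi_s-z_sv,\qquad u_s=\bar\Phi(z_s).$$
Given the prior samples, the levels $u_s$ are independent and uniform, and $(u_s)$, $(x_s)$ and $\epsilon$ are mutually independent. Moreover,
$$g(s)=z_s\,v^\top\theta^*+x_s^\top\epsilon.\tag{2}$$
Let $\tau^2=\sigma^2d/m\asymp\lambda$. Then $r:=\bar\Phi(\Delta/\tau)$ is, up to a constant factor, the risk of entering a state of level $p_c$.

**Lemma 2.** *W.h.p., all eigenvalues of $\Sigma$ are $(1+o(1))\tau^2/d$, both $\operatorname{tr}\Sigma$ and $\|\epsilon\|^2$ are $\tau^2(1+O(\lambda))$, and $v^\top\theta^*=1+O(\lambda)$. Furthermore, uniformly for $|a|,|b|\le\kappa^3$,*
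$$r\asymp\frac{\lambda^tY}{\lambda d},\qquad \bar\Phi\Big(\frac{\Delta+a\lambda}{\tau\sqrt{1-b\lambda}}\Big)=(1+o(1))\,r\,e^{-2a/\Delta-b}.\tag{3}$$

### 4.2 Gates

By (3), easy states are almost harmless, but they form only finite clusters. Gates are the marginal states that the agent uses to join these clusters.

- In case (i), every marginal state is a gate.
- In case (ii), a marginal state is a gate if $\mathcal A^\pm(1,\ell)$ holds around it, or if it is within sup-distance $\ell$ of $S_0$.
- In case (iii), a marginal state is a gate if a $p_+$-open path of $j_0=\min(R-1,\lfloor1/w\rfloor)$ further states descends from it.

In cases (ii) and (iii), gates must also lie in a deterministic region specified in Appendix C. In every case, the agent can recognize a gate from a neighboring state.

**Lemma 3.** *Stage 1 is completed w.h.p., and it enters at most $\lambda^{-o(1)}k_1/Y_{\rm lo}$ marginal states in expectation.*

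### 4.3 Refinement and Certification

Let $V$ be the set of $k_1$ states visited in Stage 1, and let $P$ be the orthogonal projection onto the span of their features. By repeating measurements on $V$, the agent finds $f$ with $\|f-P\epsilon\|\le1/d$ w.h.p. A state outside $S_0\cup V$ is *admitted* if
$$u_s\le p_+\quad\text{and}\quad x_s^\top f\ge-\kappa^{3/4}\,\|f-(v^\top f)v\|.$$
For $s\in V$, the second test is replaced by a coin with success probability $\Phi(\kappa^{3/4})$.

After Stage 2, the visited features almost surely span $\mathbb R^d$. In round $j\ge1$ of Stage 3, the agent measures until it has an estimate with $\|\theta_j-\theta^*\|\le2^{-j}$, except with probability $2^{-j}/d$. It then explores the ball of radius $j$ through states satisfying $\phi_s^\top\theta_j-2^{-j}\|\phi_s\|\ge h$.

## 5 Theoretical Analysis

We first describe the progress of an arbitrary agent, which we let continue after a violation. Call a state outside $S_0$ *free* if $u_s\le p_c-\lambda$, and *risky* otherwise. Let $A_0$ consist of $S_0$ and its adjacent free clusters. Let $s_i$ be the first state outside $A_{i-1}$ that the agent enters. If there is none, take the first boundary state in a fixed order. Let $A_i$ consist of $A_{i-1}$, $s_i$, and the free clusters adjacent to $s_i$. Every $s_i$ is risky.

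Fix $\eta>0$, take $Y=Y_{\rm hi}$ and $t=-2\eta$ in (1), and set
$$k=\lfloor\lambda d\rfloor,\qquad K=\lfloor\lambda^\eta k/Y\rfloor .$$

**Lemma 4.** *For every agent of range $R$, w.h.p. $|A_K|\le k$.*

**Lemma 5.** *For every agent, the probability that $|A_K|\le k$ and $s_1,\dots,s_K$ are all safe tends to zero.*

Both limits are uniform over agents. We now state the main theorems.

**Theorem 1 (grids).** *On the square and hexagonal grids,*
$$m^*(R)=M(\chi/\zeta)+o(d\log\log d)\qquad\text{for }L\le R\le\infty,$$
$$M(\chi)-o(d\log\log d)\le m^*(1)\le M(\log d)+o(d\log\log d).$$
*Consequently $m^*(R)=(2+o(1))\sigma^2d\log d/\Delta^2$ for every $R$, and*
$$m^*(1)-m^*(\infty)=\Theta(d\log\log d).$$

Since $L\le(\log d)^C$, a polylogarithmic range already achieves the full saving.

**Theorem 2 (trees).** *On a regular tree, for every $R=R(d)$,*
$$m^*(R)=\frac{2\sigma^2d}{\Delta^2}\Big(\log d-\frac52\log\log d-\log\min(R,\log d)+o(\log\log d)\Big).$$

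The proofs are in Appendix E, and their outline is as follows. The agent's own measurements start to reduce its risk only after it has visited about $d/\log d$ states. Reaching that many states requires about $d/(Y\log d)$ steps of risk roughly $r$ or more. By (3), the total risk is then $\lambda^{t+o(1)}$, which diverges for $t<0$ and vanishes for $t>0$. Below the threshold, w.h.p. no agent visits more than $d/\log d$ states safely. Above it, GSE is w.h.p. safe forever. This is why $\delta$ does not appear in the formulas.

## 6 Conclusion

We determined how much prior data safe exploration needs in a random linear world, and how much of it a sensor can replace. The leading term depends on the percolation threshold. The sensor range changes the next term through near-critical cluster sizes.

There are several limitations. We treat the identity link, Gaussian distributions and reversible moves, and we do not optimize exploration time. The results are asymptotic in $d$. On the grids, the second-order coefficient for $R<L$ is bounded but not determined. Finding it, even for $R=1$, remains open.

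## References

1. A. Wachi, Y. Wei, Y. Sui. Safe policy optimization with local generalized linear function approximations. NeurIPS, 2021.
2. M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. NeurIPS, 2016.
3. S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
4. S. Murali, S. Deka, D. Baumann. Computationally efficient safe exploration in reinforcement learning. arXiv:2609.22919.
5. L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
6. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
7. A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016.
8. K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033.
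9. V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
10. S. Karaman, E. Frazzoli. High-speed flight in an ergodic forest. arXiv:1202.0253.
11. J. T. Cox, A. Gandolfi, P. Griffin, H. Kesten. Greedy lattice animals I: upper bounds. Ann. Appl. Probab., 1993.
12. D. Aldous. Greedy search on the binary tree with random edge-weights. Combin. Probab. Comput., 1992.
13. R. Pemantle. Search cost for a nearly optimal path in a binary tree. Ann. Appl. Probab., 2009.
14. H. Kesten. Scaling relations for 2D-percolation. Comm. Math. Phys., 1987.
15. P. Nolin. Near-critical percolation in two dimensions. Electron. J. Probab., 2008.
16. C. Garban, G. Pete, O. Schramm. The scaling limits of near-critical and dynamical percolation. J. Eur. Math. Soc., 2018.
17. M. Damron, A. Sapozhnikov, B. Vágvölgyi. Relations between invasion percolation and critical percolation in two dimensions. Ann. Probab., 2009.
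18. S. Smirnov, W. Werner. Critical exponents for two-dimensional percolation. Math. Res. Lett., 2001.

# Appendices

## A. Summary of Thresholds

On the hexagonal grid, $\chi=\lambda^{-43/18+o(1)}$, $\zeta=\lambda^{5/36+o(1)}$ and $L=\lambda^{-4/3+o(1)}$ [18]. Write $m^*=\frac{2\sigma^2d}{\Delta^2}(\log d-a\log\log d)$. The theorems give the following values of $a$, up to $o(1)$.

| Graph | Range | $a$ |
|---|---|---|
| regular tree | $R=(\log d)^{\varrho}$ | $5/2+\min(\varrho,1)$ |
| hexagonal grid | $R=1$ | between $5/2$ and $140/36$ |
| hexagonal grid | $R\ge L$ | $145/36$ |

## B. Preliminary Lemmas

### B.1 Proof of Lemma 1

By (F2),
$$j^2\alpha(1,j)\le C(j/n)^c\,n^2\alpha(1,n)\qquad(j\le n).\tag{4}$$
Hence $w\ell^2\alpha(1,\ell)\le C\kappa^{2-cC_0}\to0$. Comparing with the last relation in (F2) gives $\ell=o(L(p_\pm))$.

The rest follows [16, Lemma 8.4]. Put $a(i,j)=\alpha(2^i,2^j)$ and $b(i,j)=\mathbb P(\mathcal A^\pm(2^i,2^j))$, both equal to $1$ if $j\le i$. For $j-i\le3$ we have $b(i,j)\le Ca(i,j)$.

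Otherwise, suppose that $\mathcal A^\pm(2^i,2^j)$ holds but the $p_c$-open configuration fails $\mathcal A(2^{i+1},2^{j-1})$. Start from a witnessing configuration and reset the states of this smaller annulus to their values at $p_c$, one at a time. At the end, $\mathcal A(2^i,2^j)$ fails. So some marginal state $s$ is pivotal along the way, with $2^n\le|s|<2^{n+1}$ and $i<n<j$.

If $n\ge3$, two distinct clusters must cross the punctured box of radius $2^{n-2}$ around $s$. Otherwise every path through $s$ with endpoints outside the box could be rerouted. The events $\mathcal A^\pm(2^i,2^{n-1})$ and $\mathcal A^\pm(2^{n+2},2^j)$ also hold. These three events and the level of $s$ depend on disjoint sets of states. Therefore
$$b(i,j)\le Ca(i,j)+Cw\sum_{i<n<j}4^n\,b(0,n-2)\,b(i,n-1)\,b(n+2,j).$$
We prove $b\le C_1a$ for $2^j\le\ell$, by induction on $j$ and then downward on $i$. By the induction hypothesis, (F2) and (4), the right side is at most
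$$\big(C+C'C_1^3\,w\ell^2\alpha(1,\ell)\big)\,a(i,j).$$
With $C_1=2C$, the induction closes for large $d$. ∎

### B.2 Proof of Lemma 2

Let $X$ be the $m\times d$ matrix of prior features. Then
$$\Sigma=(dI+X^\top X/\sigma^2)^{-1}=\frac{\tau^2}{d}(I+F)^{-1},\qquad F=X^\top X/m-I+\tau^2I.$$
Standard Gaussian matrix bounds give $\|F\|=O(\sqrt\lambda)$ and $\operatorname{tr}F=O(\lambda d)$ w.h.p. The claims about $\Sigma$ follow from $(I+F)^{-1}=I-F+O(\|F\|^2)$.

Chebyshev's inequality gives, w.h.p., $\|\epsilon\|^2=\tau^2(1+O(\lambda))$, $v^\top\epsilon=o(1)$ and $\|\theta^*\|^2=1+O(\lambda)$. The component of $\theta^*$ orthogonal to $v$ has norm at most $\|\epsilon\|$, and $v^\top\theta^*\ge v^\top\epsilon$. Hence $v^\top\theta^*=1+O(\lambda)$.

Finally, (3) follows from $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ and
$$\frac{\Delta^2}{2\tau^2}=\log\frac{d\lambda^{3/2}}{Y}+t\kappa+o(1)=\frac1\lambda+O(\kappa).\qquad∎$$

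From now on we condition on prior samples for which the claims about $\Sigma$ hold.

## C. Proof of Lemma 3

**Case (i).** Completion follows from (F5). The route depends only on which states are $p_+$-open. Given this information, each visited state is marginal with probability at most $Cw$.

**Case (ii).** For the analysis, give the states of $S_0$ independent auxiliary levels. Call $s$ an *anchor* if it has an easy path to distance $4\ell$ and a $p_+$-open path to distance $d^{1/10}$.

Let $E$ be the event that a $p_+$-open path runs from distance $2\ell$ from $s$ to infinity, without coming closer to $s$. By independence and (F3), $\zeta\le C\pi(\ell)\mathbb P(E)$. The state $s$ is an anchor if $E$ holds, $s$ has an easy path to distance $4\ell$, and an easy circuit surrounds it between radii $2\ell$ and $4\ell$. By Harris's inequality and (F3),
$$\mathbb P(s\text{ is an anchor})\ge c\pi(\ell)\mathbb P(E)\ge c\zeta .$$

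Choose the least $n$ such that the box $B_n$ around $o$ contains at least $3k_1$ anchors in expectation. Then $n^2\le Ck_1/\zeta$. We confine gates to $B_{2n}$. The anchor events have dependence range $O(d^{1/10})$, so by Chebyshev's inequality $B_n\setminus S_0$ contains at least $k_1$ anchors w.h.p.

Tile the plane by squares of side about $d^{1/10}/100$. By (F4), w.h.p. every pair of adjacent squares in $B_{2n}$ has a lengthwise $p_+$-open crossing. These crossings form a connected mesh that meets $S_0$ and the long path of every anchor in $B_n$.

We may therefore choose a minimal set $H$ of marginal states in $B_{2n}\setminus S_0$ such that $H$ and the easy states connect all these anchors to $S_0$. Let $s\in H$ be farther than $\ell$ from $S_0$. Deleting $s$ separates some anchor from $S_0$. The components of that anchor and of $S_0$ are both adjacent to $s$, and both leave the box of radius $\ell$ around it. So $\mathcal A^\pm(1,\ell)$ holds around $s$. Thus $H$ consists of gates, and Stage 1 is completed.

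By Lemma 1, the expected total number of gates is at most
$$Cn^2w\,\alpha(1,\ell)+C\sqrt d\le\frac{Ck_1}{\zeta\ell^2}=\lambda^{-o(1)}\frac{k_1}{\chi/\zeta}.$$

**Case (iii).** Let generation $0$ consist of the $\nu$ neighbors of $S_0$, so $d^{1/4}\le\nu\le D\sqrt d$. Let $N_n$ count the states of generation $n$ whose path to $S_0$ is $p_+$-open. Let $N_n'$ count those for which the last $\min(j_0,n+1)$ states of this path are also easy. Every marginal state on such a path has the descending path required of a gate. Moreover,
$$\mathbb EN'_n\ge(p_-/p_+)^{j_0}\,\mathbb EN_n\ge c\,\mathbb EN_n.$$
Choose the least $n_1$ with $\sum_{n\le n_1}\mathbb EN'_n\ge2k_1$, and confine gates to generations at most $n_1$. Then $\sum_{n\le n_1}\mathbb EN_n\le Ck_1$.

The branching process has mean $1+(D-1)\lambda$ and bounded offspring. So within one subtree, each generation size has $L^2$ norm at most $C\lambda^{-1/2}$ times its mean. Minkowski's inequality and independence of the $\nu$ subtrees give
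$$\operatorname{Var}\sum_{n\le n_1}N'_n\le Ck_1^2/(\lambda\nu)=o(k_1^2).$$
Hence Stage 1 is completed w.h.p.

If a descending $p_+$-open path of $j_0$ states exists, the first one is $p_c$-open with probability $(p_c/p_+)^{j_0}\ge c$. By Kolmogorov's estimate for critical branching, such a path therefore exists with probability at most $C/(j_0+1)$. The expected number of reachable gates is at most $Ck_1w/(j_0+1)\le C\kappa^4k_1/Y_{\rm lo}$. ∎

## D. Lemmas on Arbitrary Agents

We condition on the agent's coins and on the sequence of measurement noises. Note that $\lambda^Ck\le K\le\lambda k$ for large $d$.

### D.0 Encoding the Risky States

Fix the levels. A set $B=\{s_1,\dots,s_i\}$ with $i\le K$ and $|A_i|\le k$ can be encoded as follows. Put the outer boundary of $A_0$ in a queue, in a fixed order. Remove states one at a time, accepting those in $B$. When a state is accepted, add it and its adjacent free clusters, and append the new boundary states to the queue.

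This procedure reconstructs $A_i$ after at most $Dk$ decisions. Its string of decisions determines $B$, and the number of possible strings is at most
$$\sum_{j\le K}\binom{Dk}{j}\le e^{C\kappa K}.\tag{5}$$

### D.1 Proof of Lemma 4

Condition also on $\theta^*$. Let $\mathcal H_i$ record the features within distance $R$ of $A_i$. It determines $s_{i+1}$, and the unrevealed levels remain independent and uniform.

**Case (i).** All revealed states outside $A_i$ are risky. So the new free clusters lie in unrevealed territory, and their expected total size is at most $D\chi$. Hence
$$\mathbb E|A_K|\le(|S_0|+K)(1+D\chi)=o(k),$$
and Markov's inequality applies.

**Case (ii).** Put $n=\lceil\lambda^{-\eta/2}Y\rceil$. Applying (F1) with a large moment gives $\mathbb P_{p_c-\lambda}(|\mathcal C|\ge n)\le n^{-20}$.

If $|A_K|>k$, take a tree of $k$ states in $A_K$ rooted at $o$. Repeatedly cut off a minimal descendant subtree with at least $n$ states, and merge the final remainder into the last piece. This gives $J$ disjoint connected pieces, with sizes between $n$ and $(D+1)n$. Only $K+|S_0|=o(k/n)$ states are not free, so at least $J/2$ pieces are entirely free.

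Choose a representative in each piece, one of them being $o$. A depth-first tour of the pieces visits the representatives in at most $2J$ jumps of length $O(n)$. So there are at most $(Cn^2)^{2J}$ possible sets of representatives. By the BK inequality,
$$\mathbb P(|A_K|>k)\le\sum_{J\ge1}(Cn^2)^{2J}\,2^J\,n^{-10J}\to0 .$$

**Case (iii).** For a risky state $s$, let $N_j(s)$ count its descendants at depth $j$ that are joined to it through free states, with $N_0=1$. This is a branching process with mean $\beta=1-(D-1)\lambda$. Entering $s$ adds $T(s)=\sum_jN_j(s)$ states. Beforehand, the agent has seen at most $R-1$ generations below $s$, so the conditional expected gain is
$$\Pi(s)=\sum_{j<R-1}N_j(s)+\frac{N_{R-1}(s)}{1-\beta},$$
with $\Pi=T$ if $R=\infty$. We claim that
$$\mathbb E\,e^{c\Pi/Y}\le C.\tag{6}$$
The offspring law has cumulant generating function $\psi(x)\le\beta x+Cx^2$ on $[0,1]$.

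- Suppose $R<1/\lambda$. The first $R$ iterates of $\psi$ from $c/R$ stay below $2c/R$, so $\mathbb Ee^{cN_j/R}\le C$ for $j<R$. The weights in $\Pi$ sum to at most $2/\lambda$, and convexity gives (6).
- Suppose $R\ge1/\lambda$. For suitable small $c,c'$, the map $x\mapsto c\lambda^2+\psi(x)$ preserves $[0,c'\lambda]$. Hence $\mathbb Ee^{c\lambda^2T}\le C$, and Jensen's inequality gives (6).

Let $\iota$ be the first $i$ with $|A_i|>k$, capped at $K$. If $\iota\ge1$, encode $\{s_1,\dots,s_{\iota-1}\}$ as in D.0, and specify $s_\iota$ by its position among the rejected states. There are at most $e^{C\kappa K}$ such codes.

For a fixed code, nothing below a selected state is inspected before it is selected. The branching processes of the selected states are therefore independent copies of the one above. By (6), their sum $\sum\Pi$ satisfies $\mathbb Ee^{c\sum\Pi/Y}\le C^K$. The exponential maximal inequality now gives
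$$\mathbb E|A_\iota|=\mathbb E|A_0|+\mathbb E\sum_{i\le\iota}\Pi(s_i)\le C\sqrt d/\lambda+CY\kappa K=o(k).$$
Since $|A_K|>k$ implies $|A_\iota|>k$, Markov's inequality finishes the proof. ∎

### D.2 Proof of Lemma 5

Fix the levels. Write $\epsilon=\Sigma^{1/2}W$ with $W\sim N(0,I)$, and put $y_s=\Sigma^{1/2}x_s$. Then $g(s)=z_sv^\top\theta^*+y_s^\top W$. The $y_s$ are independent centered Gaussian vectors. Their covariance has norm at most $2\tau^2/d$ and trace $\tau^2(1+O(\lambda))$.

Call a sequence $(s_1,\dots,s_K)$ *admissible* if each $s_i$ is on the outer boundary of the set $A_{i-1}$ generated by its predecessors, and $|A_K|\le k$. There are at most $(Dk)^K\le e^k$ such sequences. For each one, let $P_i$ be the orthogonal projection onto the span of $\Sigma^{1/2}v$ and $\{y_s:s\in A_i\setminus S_0\}$. Put $P_{-1}=0$.

**Step 1: the features.** We claim that w.h.p., for all admissible sequences and all $I\subseteq\{1,\dots,K\}$,
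$$\Big\|\sum_{i\in I}P_{i-1}y_{s_i}\Big\|^2\le C|I|\lambda\tau^2.\tag{7}$$
Fix the sequence and $I$. Gram–Schmidt, applied in order, gives orthonormal vectors $e_1,\dots,e_n$ with $n\le k+1$, such that $P_i$ projects onto the first $n_i$ of them. The ranks $n_i$ are almost surely deterministic.

For a fixed unit vector $a\in\mathbb R^n$, the inner product of $\sum_ja_je_j$ with the sum in (7) is
$$\sum_{i\in I}y_{s_i}^\top\sum_{j\le n_{i-1}}a_je_j .$$
The vector $y_{s_i}$ is independent of the vectors indexed by $A_{i-1}$. So these terms are martingale differences, each conditionally Gaussian with variance at most $2\tau^2/d$. Their sum exceeds $C\sqrt{k|I|\tau^2/d}$ with probability at most $e^{-C^2k/4}$. A union bound over a $\frac12$-net of at most $5^{k+1}$ vectors $a$, the $2^K$ sets $I$ and the $e^k$ sequences proves (7).

The lower-tail bound for Gaussian quadratic forms gives $\|y_s\|^2\ge\tau^2(1-C\lambda)$, except with probability $e^{-\lambda^2d}$. The probability that some admissible sequence has $K/4$ exceptions is at most $e^k2^Ke^{-\lambda^2dK/4}\to0$. Together with (7) for $|I|=1$, this shows that w.h.p. every admissible sequence has at least $3K/4$ indices with
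$$\|(I-P_{i-1})y_{s_i}\|^2\ge\tau^2(1-C\lambda).\tag{8}$$

**Step 2: the measurements.** Fix features satisfying Step 1, and consider the agent's actual sequence. Let $\mathcal F_i$ be generated by $P_0W,\dots,P_iW$. It determines $g$ on $A_i$, and hence $s_{i+1}$ and $P_{i+1}$. By induction, given $\mathcal F_i$, the law of $W$ is $N(P_iW,I-P_i)$.

Thus, given $\mathcal F_{i-1}$, the value $g(s_i)$ is Gaussian. Its variance is the left side of (8), and its mean is
$$z_{s_i}v^\top\theta^*+\mu_i,\qquad\mu_i:=y_{s_i}^\top P_{i-1}W .$$
We must show that the agent cannot make most of the corrections $\mu_i$ large. For a fixed set $B$ of risky states, define
$$b_j=\sum_{s\in B\setminus\{s_1,\dots,s_j\}}y_s,\qquad U_B=\sum_{j=0}^{K-1}b_j^\top(P_j-P_{j-1})W .$$
Both $b_j$ and $P_j$ are $\mathcal F_{j-1}$-measurable. So $U_B$ is a sum of conditionally Gaussian martingale differences, with total conditional variance $Q_B=\sum_j\|(P_j-P_{j-1})b_j\|^2$. The exponential martingale gives, for $x,Q>0$,
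$$\mathbb P(U_B\ge x,\ Q_B\le Q)\le e^{-x^2/(2Q)}.$$

Suppose that the actual sequence is admissible and $B=\{s_i:i\in I\}$. Exchanging the sums, and using orthogonality and (7), we get
$$U_B=\sum_{i\in I}\mu_i,\qquad Q_B=\Big\|\sum_{i\in I}P_{i-1}y_{s_i}\Big\|^2\le CK\lambda^2 .$$
The martingale depends on $B$ only as an unordered set. By (5), at most $2^Ke^{C\kappa K}$ sets $B$ can occur in this way.

Take $x=C'K\lambda\sqrt\kappa$ with $C'$ large, and apply a union bound over these sets. Choosing $I=\{i:\mu_i>0\}$ shows that, outside an event of probability $o(1)$, admissibility implies $\sum_i\max(\mu_i,0)\le x$. Then at least $3K/4$ indices satisfy
$$\mu_i\le4C'\lambda\sqrt\kappa .\tag{9}$$

**Step 3: the accumulated risk.** Let $q_i=\mathbb P(g(s_i)<h\mid\mathcal F_{i-1})$. Since $s_i$ is risky, $z_{s_i}\le\Phi^{-1}(1-p_c)+C\lambda$. At least $K/2$ indices satisfy both (8) and (9), and for these Lemma 2 gives $q_i\ge re^{-C\sqrt\kappa}$. Hence, outside an event of probability $o(1)$, admissibility implies
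$$\sum_{i\le K}q_i\ge\tfrac12Kre^{-C\sqrt\kappa}\ge\lambda^{-\eta/2}.$$
Because $(1-q)e^q\le1$, the process
$$\mathbf 1\{s_1,\dots,s_i\text{ are safe}\}\,\exp(q_1+\dots+q_i)$$
is a supermartingale. The probability in the lemma is therefore at most $o(1)+\exp(-\lambda^{-\eta/2})$. ∎

## E. Main Theorems

### E.1 Sufficiency

Take $Y=Y_{\rm lo}$ and $t>0$ in (1), and work on the event of Lemma 2. We show that GSE succeeds w.h.p.

**Stage 1.** The route depends only on the levels. Given the levels and $\theta^*$, each $x_s^\top\epsilon$ is centered Gaussian with variance at most $\tau^2(1+C\lambda)$. By (2) and (3), a marginal state is unsafe with probability at most $Cr$, and an easy state with probability at most $re^{-c\kappa^2}$. By Lemma 3, the probability of a violation is at most
$$rk_1\big(\lambda^{-o(1)}/Y+e^{-c\kappa^2}\big)\le\lambda^{t-o(1)}\to0 .$$

**Stage 2.** The projection $P$ has rank $k_1$ and is independent of $\epsilon$. So w.h.p. $\|P\epsilon\|^2=(1+o(1))w\tau^2$. Since $\lambda=o(w)$, it follows that
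$$\|f\|\le C\kappa\lambda,\qquad\|\epsilon-f\|^2\le\tau^2(1-w/2).$$

Condition on the levels, $\theta^*$, the features of $V$, and $f$. The remaining $x_s$ keep their original law. Every state thus passes the second admission test independently, with the fixed probability $\Phi(\kappa^{3/4})=1-o(\lambda)$. After removing the conditioning, the admitted states form a site percolation with parameter at least $p_c+\lambda/2$. By (F5), Stage 2 is completed w.h.p.

Return to the same conditioning. The route depends on the remaining $x_s$ only through the test results. For an admitted $s\notin V$, equation (2) gives
$$g(s)-h\ge\Delta-C\kappa^{7/4}\lambda+x_s^\top(\epsilon-f).$$
Conditioning on the test at most doubles any probability. By (3), such a state is therefore unsafe with probability at most $Cre^{C\kappa^{7/4}-\kappa^2/2}$. Since $dr\le e^{C\kappa}$, the total risk over $d$ states tends to zero.

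**Stage 3.** With probability at least $1-1/d$, all the estimates $\theta_j$ are valid, and only safe states are entered. Almost surely no state has $g(s)=h$. So every finite safe path from $S_0$ is eventually certified and visited.

As $t>0$ was arbitrary, $m^*(R)\le M(Y_{\rm lo})+o(d\kappa)$.

### E.2 Necessity

The law of $Z$ does not depend on $m$, and E.1 shows that $|Z|\ge d>k$ w.h.p. Take $Y=Y_{\rm hi}$ and $t=-2\eta$. By Lemma 4, w.h.p. $|A_K|\le k$. A successful agent must then leave $A_K$, so it enters all of $s_1,\dots,s_K$, and they must all be safe. By Lemma 5, this has probability $o(1)$.

An agent can discard samples, so smaller values of $m$ fail as well. As $\eta>0$ was arbitrary, $m^*(R)\ge M(Y_{\rm hi})-o(d\kappa)$.

### E.3 Proofs of Theorems 1 and 2

Substituting the yields of cases (i) and (ii) gives the first two displays of Theorem 1, and case (iii) gives Theorem 2. Since $m^*(R)$ is nonincreasing in $R$, the leading term on the grids is the same for every range. Finally, $\zeta\le\lambda^c$ and $\chi/\zeta\le\lambda^{-C}$ by (F1), so
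$$c\,d\kappa\le\frac{2\sigma^2d}{\Delta^2}\log\frac1\zeta-o(d\kappa)\le m^*(1)-m^*(\infty)\le C\,d\kappa .\qquad∎$$
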